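# A direct proof that natural extension commutes with lower inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda, de Cooman and Couso showed that, for a coherent lower prevision with non-empty domain and a multi-valued mapping with non-empty values, natural extension commutes with passing to the induced lower prevision on the product space. We derive their theorem from the definition of natural extension by a single substitution. The argument also applies to any separately coherent conditional lower prevision that is defined on all gambles on the product space and conditions on its first factor.

**Keywords:** Coherence, lower inverse, lower prevision, marginal extension, multi-valued mapping, natural extension, random set.

**AMS Classification:** 68T37, 54C60, 60A05.

## 1 Introduction

A multi-valued mapping transfers uncertainty from one space to another. In the work of Strassen ([8]) and Dempster ([3]), it turns a probability measure into a lower and an upper probability. Walley ([10, Section 4.3]) related this construction to his theory of coherent lower previsions, and Miranda, de Cooman and Couso ([5]) developed it for arbitrary spaces and for assessments on unstructured sets of gambles.

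In that setting there are two ways to proceed: (i) extend the assessments to all gambles on the initial space, and then transfer them; or (ii) transfer the given assessments, and then extend the result. Theorem 7 of [5], which its authors call the central result of their general approach, says that both lead to the same model on the product space. This model is the most conservative one that is coherent with the assessments and the mapping.

The proof in [5] is indirect. Walley's Marginal Extension Theorem ([10, Theorem 6.7.2]; see also [4]) identifies the outcome of (i). Lemma 5 of [5] reduces the problem to showing that the outcome of (ii) is coherent with a certain conditional lower prevision. Lemma 6 rewrites natural extension in terms of inequalities on the graph of the mapping, and deduces that the outcome of (ii) depends on a gamble only through its lower inverse. Finally, this is used to check a criterion for joint coherence ([10, Theorem 6.5.3]). We know of no other proof.¹

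Here we compare the two outcomes directly. Each is a supremum of prices that can be justified by finite combinations of bets, and we convert a combination of either kind into one of the other, with the same stakes and the same price. Neither lemma from [5] is used, and nor is either of the two theorems of Walley.

The closest precedent is the proof of Lemma 6 in [5]. It already replaces gambles by their lower inverses, and it alters gambles off the graph without changing their prices. What we add is one explicit alteration of a single gamble, made on the graph as well as off it, which yields the desired identity at once.

Section 2 collects the definitions. Section 3 contains the proof, followed by a discussion of its assumptions. In Section 4 we recover the result of [5] on random sets and Choquet integrals.

¹ The framework was later widened to filter maps by de Cooman and Miranda ([1]). We have not been able to consult that paper, so our comparison is with [5].

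## 2 Basic notions

All spaces are non-empty sets, and inequalities between functions are pointwise. The unconditional notions below can be found in [10, Chapters 2 and 3] or [2, Section 2].

### 2.1 Coherence

Let $\mathscr L(S)$ be the set of *gambles*, or bounded real functions, on a space $S$. A *lower prevision* is a real function on a subset of $\mathscr L(S)$. A lower prevision $\underline Q$ on all of $\mathscr L(S)$ is *coherent* when

$$\underline Q(X)\ge\inf X,\qquad \underline Q(\mu X)=\mu\underline Q(X),\qquad \underline Q(X+Y)\ge\underline Q(X)+\underline Q(Y)\tag{1}$$

for all gambles $X,Y$ and all real $\mu\ge0$. It is then monotone, and $\underline Q(X+c)=\underline Q(X)+c$ for real $c$. A lower prevision on a smaller domain is coherent when it has a coherent extension to $\mathscr L(S)$.

### 2.2 Natural extension

The *natural extension* $\underline E(Y)$ of a lower prevision $\underline P$ with domain $\mathscr K$ is the supremum of the real $\alpha$ such that

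$$Y\ge\alpha+\sum_{k=1}^n\mu_k[Z_k-\underline P(Z_k)]\tag{2}$$

for some $n\ge0$, $Z_k\in\mathscr K$ and real $\mu_k\ge0$. If $\underline P$ is coherent, then $\underline E$ is its smallest coherent extension to $\mathscr L(S)$.

When $\mathscr K\neq\emptyset$, *we may require that $n\ge1$ and $\mu_1>0$* without changing the supremum. Indeed, for any $Z\in\mathscr K$ and $\varepsilon>0$, inequality (2) survives if we insert $\varepsilon[Z-\underline P(Z)]$ as a first term and lower $\alpha$ by $\varepsilon\sup|Z-\underline P(Z)|$.

### 2.3 Lower inverses

Let $\Gamma\colon\Lambda\to\wp(\Omega)$ be a multi-valued mapping with non-empty values. We regard gambles on $\Lambda$ or on $\Omega$ as gambles on $\Lambda\times\Omega$ that depend on one coordinate only. Following [5], the *lower inverse* of $X\in\mathscr L(\Lambda\times\Omega)$ is the gamble on $\Lambda$ given by

$$X_\circ(\lambda)=\inf_{\omega\in\Gamma(\lambda)}X(\lambda,\omega).$$

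We shall use only the following elementary properties of the infimum.

**L1.** $(Z+YX)_\circ=Z+YX_\circ$ for all gambles $Y,Z$ on $\Lambda$ with $Y\ge0$. In particular, $Z_\circ=Z$.

**L2.** The map $X\mapsto X_\circ$ is monotone, and $(X+X')_\circ\ge X_\circ+X'_\circ$.

Applying L1 with $Z-YX_\circ$ in place of $Z$, we get

$$[Z+Y(X-X_\circ)]_\circ=Z\qquad\text{for all }Y,Z\in\mathscr L(\Lambda)\text{ with }Y\ge0.\tag{3}$$

### 2.4 Conditioning

The conditional lower prevision associated with $\Gamma$ in [5] is $\underline P(X|\Lambda)=X_\circ$. By Walley's definition ([10, Section 6.3.2]), a coherent $\underline Q$ on $\mathscr L(\Lambda\times\Omega)$ is *coherent with* $\underline P(\cdot|\Lambda)$ when the following hold for all gambles $U,V,X$ on $\Lambda\times\Omega$ and all $\lambda\in\Lambda$.

**J1.** $\sup\big[(U-\underline Q(U))+(X-X_\circ)-(V-\underline Q(V))\big]\ge0$.

**J2.** $\sup\big[(U-\underline Q(U))+(X-X_\circ)-I_{\{\lambda\}}(V-V_\circ)\big]\ge0$.

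Here $I_{\{\lambda\}}\in\mathscr L(\Lambda)$ is the indicator of $\{\lambda\}$.

Given a coherent $\underline P$ on $\mathscr K\subseteq\mathscr L(\Lambda)$, the smallest such $\underline Q$ that extends $\underline P$ is called the *natural extension of $\underline P$ and $\underline P(\cdot|\Lambda)$*, and is denoted by $\underline P_\circ$. Its existence will be part of what we prove.

## 3 A direct approach

### 3.1 Why does the diagram commute?

A lower prevision $\underline P$ on $\mathscr K\subseteq\mathscr L(\Lambda)$ induces the lower prevision

$$\underline P_1(X)=\underline P(X_\circ)\quad\text{on}\quad{}_\circ\mathscr K=\{X\in\mathscr L(\Lambda\times\Omega)\colon X_\circ\in\mathscr K\}.$$

Write $\underline E$ for the natural extension of $\underline P$ to $\mathscr L(\Lambda)$, and $\underline E_1$ for that of $\underline P_1$ to $\mathscr L(\Lambda\times\Omega)$. The two procedures from the Introduction are the two paths in the following diagram.

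$$\begin{array}{ccc}
\underline P&\xrightarrow{\ \text{lower inversion}\ }&\underline P_1\\
{\scriptstyle\text{extension}}\big\downarrow&&\big\downarrow{\scriptstyle\text{extension}}\\
\underline E&\xrightarrow{\ \text{lower inversion}\ }&\underline E_1
\end{array}$$

The reason they agree is behavioural. By Eq. (3), adding a positive multiple of $X-X_\circ$ to a gamble in $\mathscr K$ leaves its price under $\underline P_1$ unchanged. So a single bet can absorb the whole difference between $X$ and $X_\circ$.

**Theorem 1.** *Let $\Gamma$ have non-empty values, and let $\underline P$ be any lower prevision on a non-empty set $\mathscr K\subseteq\mathscr L(\Lambda)$. Then $\underline E_1(X)=\underline E(X_\circ)$ for all $X\in\mathscr L(\Lambda\times\Omega)$, where the value $+\infty$ is allowed.*

*Proof.* By Section 2.2, $\underline E_1(X)$ and $\underline E(X_\circ)$ are the suprema of the $\alpha$ that satisfy, respectively, an inequality of the form

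$$X\ge\alpha+\sum_{k=1}^n\mu_k[X_k-\underline P_1(X_k)],\qquad X_k\in{}_\circ\mathscr K,\tag{4}$$

$$X_\circ\ge\alpha+\sum_{k=1}^n\mu_k[Z_k-\underline P(Z_k)],\qquad Z_k\in\mathscr K,\tag{5}$$

with $n\ge1$, all $\mu_k\ge0$ and $\mu_1>0$.

Given (4), take lower inverses on both sides. By L1 and L2 we obtain (5) with $Z_k=(X_k)_\circ$.

Given (5), put

$$X_1=Z_1+\frac{X-X_\circ}{\mu_1},\qquad X_k=Z_k\quad(k\ge2).$$

By Eq. (3), $(X_k)_\circ=Z_k$ for all $k$, so $X_k\in{}_\circ\mathscr K$ and $\underline P_1(X_k)=\underline P(Z_k)$. Adding $X-X_\circ$ to both sides of (5) now gives (4). □

### 3.2 Identifying the joint model

The formula $\underline P_\circ(X)=\underline E(X_\circ)$ is imported in [5] from the Marginal Extension Theorem. Once it is granted, Theorem 1 already proves Theorem 7 of [5]. To keep the paper self-contained, we also verify this known formula from the definitions.

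**Theorem 2** ([5, Theorem 7]). *Let $\Gamma$ have non-empty values, and let $\underline P$ be a coherent lower prevision on a non-empty set $\mathscr K\subseteq\mathscr L(\Lambda)$. Then $\underline P_1$ is coherent, and $\underline E_1$ is the smallest coherent lower prevision on $\mathscr L(\Lambda\times\Omega)$ that extends $\underline P$ and is coherent with $\underline P(\cdot|\Lambda)$. That is, $\underline E_1=\underline P_\circ$.*

*Proof.* We have $\underline E_1(X)=\underline E(X_\circ)$ by Theorem 1, and $\underline E$ is a coherent extension of $\underline P$. By L1 and L2, $\underline E_1$ therefore satisfies (1) and extends both $\underline P$ and $\underline P_1$. In particular, $\underline P_1$ is coherent.

Let $s$ be the supremum in J1 for $\underline Q=\underline E_1$, so that

$$(U-\underline E_1(U))+(X-X_\circ)\le s+V-\underline E_1(V).$$

Applying $\underline E_1$ and using Eq. (3) gives $s\ge\underline E_1(X-X_\circ)=\underline E(0)=0$, which is J1. Also by Eq. (3), the gamble $W=I_{\{\lambda\}}(V-V_\circ)$ has $\underline E_1(W)=\underline E(0)=0$. So J2 is J1 with $W$ in place of $V$.

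Finally, let $\underline Q$ be a coherent extension of $\underline P$ that satisfies J1. For $U=X_\circ$ and $V=X$, that condition reads $\underline Q(X)\ge\underline Q(X_\circ)$. The restriction of $\underline Q$ to $\mathscr L(\Lambda)$ is a coherent extension of $\underline P$, so $\underline Q(X_\circ)\ge\underline E(X_\circ)=\underline E_1(X)$. Hence $\underline Q\ge\underline E_1$. □

### 3.3 Which assumptions are needed?

The condition $\mathscr K\neq\emptyset$ is tacit in [5], where the proof of Lemma 6 needs at least one gamble to alter. Without it the theorem is false.

*Example 1.* Take $\Lambda=\{\lambda\}$, $\Omega=\{0,1\}$, $\Gamma(\lambda)=\{1\}$ and $X(\lambda,\omega)=\omega$. If $\mathscr K$ is empty, then so is ${}_\circ\mathscr K$, and $\underline E_1(X)=\inf X=0$. But every coherent $\underline Q$ satisfying J1 has $\underline Q(X)\ge\underline Q(X_\circ)=1$. ⧫

On the other hand, our proofs never refer to the graph of $\Gamma$, so the conditional model need not come from a multi-valued mapping.

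**Corollary 3.** *For each $\lambda\in\Lambda$, let $\underline P_\lambda$ be a coherent lower prevision on $\mathscr L(\Omega)$. Theorems 1 and 2 remain true, under the same assumptions on $\underline P$ and $\mathscr K$, if we define $X_\circ=\underline P(X|\Lambda)$ by $X_\circ(\lambda)=\underline P_\lambda(X(\lambda,\cdot))$.*

*Proof.* Since each $\underline P_\lambda$ is coherent, $X_\circ$ lies between $\inf X$ and $\sup X$, and L1 and L2 hold at every $\lambda$. No other property of $X_\circ$ was used. □

Every separately coherent $\underline P(\cdot|\Lambda)$ on $\mathscr L(\Lambda\times\Omega)$ has this form ([10, Lemma 6.2.4]). The corollary also covers the treatment of empty values in [5, Technical Remarks 1 and 2], where an arbitrary coherent $\underline P_\lambda$ is chosen whenever $\Gamma(\lambda)=\emptyset$.

*Technical Remark 1.* The convex, 2-coherent and 2-convex natural extensions studied by Pelessoni and Vicig ([7, Definition 4]) arise, in the unconditional case, by imposing in (2) that $\sum_k\mu_k=1$, that $n=1$, or both. We may still assume that $\mu_1>0$: by reordering the terms if $\sum_k\mu_k=1$, and by continuity in $\mu_1$ otherwise. The passage between (4) and (5) changes neither $n$ nor the $\mu_k$, so Theorem 1 holds for each of these three extensions too. ⧫

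## 4 Application to random sets

For completeness, we also derive Theorem 8 of [5]. In place of the approximation by simple gambles used there, we use a level-set argument that is standard for random sets (see for instance [6]).

Let $\mathscr A_\Lambda$ and $\mathscr A_\Omega$ be $\sigma$-fields on $\Lambda$ and $\Omega$, and put $A_*=\{\lambda\colon\Gamma(\lambda)\subseteq A\}$. The mapping $\Gamma$ is *strongly measurable* if $A_*\in\mathscr A_\Lambda$ for every $A\in\mathscr A_\Omega$. A *lower probability* is a lower prevision on indicators, which we identify with events. A coherent lower probability $\underline R$ on a $\sigma$-field is *2-monotone* if

$$\underline R(A\cup B)+\underline R(A\cap B)\ge\underline R(A)+\underline R(B)$$

for all $A,B$ in its domain.

Like [5], we rely here on a result of Walley ([9]; see also [2]). For such an $\underline R$ and a measurable gamble $Y$ with values in $[a,b]$, the natural extension of $\underline R$ at $Y$ is the Choquet integral

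$$a+\int_a^b\underline R(\{Y\ge t\})\,\mathrm dt.\tag{6}$$

**Theorem 4** ([5, Theorem 8]). *Let $\Gamma$ be strongly measurable with non-empty values, and let $\underline P$ be a 2-monotone coherent lower probability on $\mathscr A_\Lambda$. Define $\underline P_*(A)=\underline P(A_*)$ on $\mathscr A_\Omega$, and let $\underline E_*$ be its natural extension. Then $\underline E_*(X)=\underline P_\circ(X)$ for every $\mathscr A_\Omega$-measurable gamble $X$. This value is both the Choquet integral of $X$ with respect to $\underline P_*$ and that of $X_\circ$ with respect to $\underline P$.*

*Proof.* Since $(I_A)_\circ=I_{A_*}$, the lower probability $\underline P_*$ is a restriction of $\underline P_1$, and so is coherent by Theorem 2. It is 2-monotone because $(A\cap B)_*=A_*\cap B_*$ and $(A\cup B)_*\supseteq A_*\cup B_*$.

If $X$ takes values in $[a,b]$, then so does $X_\circ$, and $\{X_\circ\ge t\}=\{X\ge t\}_*$ for all real $t$. Hence $X_\circ$ is measurable. Applying (6) to both $\underline P_*$ and $\underline P$, and then Theorems 1 and 2, we find

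$$\underline E_*(X)=a+\int_a^b\underline P(\{X\ge t\}_*)\,\mathrm dt=\underline E(X_\circ)=\underline P_\circ(X).\qquad\square$$

## 5 Conclusions

For assessments on a non-empty domain, natural extension commutes with lower inversion because the induced model attaches no cost to positive multiples of $X-X_\circ$. The identity thus holds at the level of individual combinations of bets, and coherence is needed only to interpret it.

The proof also shows the importance of the full domain ${}_\circ\mathscr K$. The altered gamble $Z_1+(X-X_\circ)/\mu_1$ is in general neither an indicator nor a function of $\omega$ alone, so it is no longer available if we keep only the lower probability $\underline P_*$. This agrees with [5, Example 2], which shows that $\underline P_*$ can lose information when $\underline P$ is not 2-monotone.

## References

[1] G. de Cooman and E. Miranda. Lower previsions induced by filter maps. *Journal of Mathematical Analysis and Applications*, 410:101–116, 2014.

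[2] G. de Cooman, M. C. M. Troffaes, and E. Miranda. $n$-Monotone exact functionals. *Journal of Mathematical Analysis and Applications*, 347:143–156, 2008.

[3] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38:325–339, 1967.

[4] E. Miranda and G. de Cooman. Marginal extension in the theory of coherent lower previsions. *International Journal of Approximate Reasoning*, 46:188–225, 2007.

[5] E. Miranda, G. de Cooman, and I. Couso. Lower previsions induced by multi-valued mappings. *Journal of Statistical Planning and Inference*, 133:173–197, 2005.

[6] I. Molchanov. *Theory of Random Sets*. Springer, London, 2005.

[7] R. Pelessoni and P. Vicig. Weakly consistent extensions of lower previsions. *Fuzzy Sets and Systems*, 328:83–106, 2017.

[8] V. Strassen. Meßfehler und Information. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 2:273–305, 1964.

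[9] P. Walley. Coherent lower (and upper) probabilities. Statistics Research Report 22, University of Warwick, Coventry, 1981.

[10] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
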